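\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\skalp}[1]{\langle #1\rangle}
\newcommand{\mv}{\,\mid\,}
\newcommand{\xb}{\bar x}
\newcommand{\pb}{\bar p}
\newcommand{\tto}{\rightrightarrows}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
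\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\Span}{sp}
\DeclareMathOperator{\tr}{tr}

\title{On two-sided calmness, sums of squares, and the best H\"older order of a semidefinite formulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Polyhedral set-valued maps are both calm and inner calm*. We study how much of this
survives in semidefinite programming when H\"older estimates are accepted and the
formulation may be chosen freely. For sums of squares of degree at most $2d$ in $n$ variables,
Sturm's error bound gives calmness of order $2^{-\nu}$, $\nu=\binom{n+d}{d}$, for the map that
assigns to a polynomial its Gram matrices. We prove that, for fixed $d\geq 2$ and $n\to\infty$,
every semidefinite formulation, of whatever size, has a point at which both calmness and
inner calmness* fail for all orders above $2^{-(1-O(n^{-1/2}))\nu}$.
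This determines the logarithm of the best order of calmness asymptotically.
The same bound holds for the multiplier mapping of every metrically subregular $C^2$
semidefinite description of the polar cone.
\end{abstract}

\section{Introduction}

A convex set $Q$ is often handled through a {\em formulation} $Q=\varphi(C)$, where $\varphi$ is
affine and $C$ is described by tractable constraints. An element of
\[
\Psi(p):=\varphi^{-1}(p)\cap C
\]
is then a certificate of the inclusion $p\in Q$. The Lipschitzian behaviour of $\Psi$ tells us
how far the certificates move with $p$. It also decides which calculus rules connect $Q$ with $C$,
see \cite{Be21,BeMe22}.

For polyhedral $C$ the situation is ideal. The map $\Psi$ is {\em calm} by a theorem of Robinson
\cite{Ro81}, and Benko \cite[Theorem 3.4]{Be21} showed that it is also {\em inner calm*}.
He calls the combination two-sided calmness. Polyhedrality enters again in his theorem on the multiplier
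mapping of a metrically subregular system $g(x)\in D$ \cite[Theorem 3.9]{Be21}.
That mapping is inner semicompact for every closed convex $D$, but a rate is obtained only for
polyhedral $D$.

The natural next class consists of spectrahedra, the solution sets of linear matrix inequalities.
For matrices of size $\nu$, Sturm \cite{St00} proved a H\"older error bound of order $2^{-\sigma}$,
where $\sigma\leq\nu$ is the {\em singularity degree}, and he gave systems on which this order is exact.
See \cite{DrWo17,SrWoWo21} for an account and \cite{NiLiLo26,Pa26} for recent developments.
Tanigawa \cite{Ta17} found matrix completion problems whose singularity degree is linear in the size,
and Wang and Wolkowicz \cite{WaWo22} expressed the singularity degree through the faces of the image cone.
For sums of squares, Delzell \cite{De82} showed that the usual representation cannot always be chosen
continuously, and O'Donnell \cite{OD17} gave constrained problems whose low-degree certificates need
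huge coefficients.

These examples concern a prescribed formulation, and a bad order may be the fault of the formulation
alone. The basic instance of Sturm's phenomenon is just a clumsy description of a half-line,
see Example \ref{ex:sturm}. One could therefore hope that two-sided calmness extends to semidefinite
programming, with a moderate H\"older order, once the set is modelled well.
We are not aware of an earlier exponential bound on the pointwise order that applies to all
formulations of a set.

We prove such a bound for the cone of sums of squares of degree at most $2d$ in $n$ variables.
Let $\alpha(n,d)$ be the supremum of the orders $\alpha$ such that, for some semidefinite formulation,
$\Psi$ is calm of order $\alpha$ at every sum of squares. The constants may depend on the point,
and the size of the formulation is not restricted. Our main result says that, for fixed $d\geq2$
and $n\to\infty$,
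\begin{equation}\label{eq:main}
\log_2\frac1{\alpha(n,d)}=\big(1-O(n^{-1/2})\big)\binom{n+d}{d}.
\end{equation}
The binomial coefficient is the size of a Gram matrix. Thus, on this scale, Gram systems
are as bad as Sturm's theorem permits, and no reformulation does better.
The negative half of \eqref{eq:main} is proved by showing that {\em all} certificates of a perturbed
polynomial are far from {\em all} certificates of the reference one.
It therefore applies to inner calmness* as well. It also covers each level of the usual hierarchies
with denominators or constraints.

Section 2 contains the definitions and the positive half of \eqref{eq:main}, which is immediate from
Sturm's theorem. In Section 3 we reduce the negative half to the existence of a long chain of
quadratic relations among forms. The passage from an arbitrary formulation to Gram matrices uses the
factorization argument of Gouveia, Parrilo and Thomas \cite{GoPaTh13} and a Taylor expansion at a
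generic point. The latter idea is due to Scheiderer \cite{Sch18}, see also Fawzi \cite{Fa21};
they used it to exclude the existence of semidefinite formulations of other sets.
The core of the paper is Section 4, where we construct a chain passing through almost all monomials
of degree $d$. In Section 5 we return to multiplier mappings.

We use the following notation. All spaces are Euclidean, $\B$ is the closed unit ball,
$\Span$ is the linear hull, and $K^\circ$ is the negative polar of a cone $K$.
The normal cone to a convex set $D$ is $N_D$, and
$\gap(X,X'):=\inf\{\norm{x-x'}\mv x\in X,\,x'\in X'\}$.
By $\Sym^\nu_+$ we mean the positive semidefinite matrices of size $\nu$.
The space $\Pol$ of real polynomials of degree at most $2d$ in $\zeta\in\R^n$ is identified with the
space of their coefficient vectors, and $\Sigma\subset\Pol$ is the closed convex cone of sums of squares.
A {\em form} is a homogeneous polynomial. For linear spaces $V,V'$ of forms, $V\cdot V'$ is the span of
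the products of their elements. Throughout, $\nu:=\binom{n+d}{d}$.

\section{Preliminaries}

We work with H\"older versions of the two sides of calmness and with a common weakening of them.

\begin{definition}
Let $S:\R^s\tto\R^l$ have closed graph, let $\pb\in\dom S$ and $\alpha\in(0,1]$. We call $S$
\begin{itemize}
\item[(i)] {\em calm of order $\alpha$ at $\pb$} if, for some $\kappa>0$ and all $p$ near $\pb$,
\[S(p)\subset S(\pb)+\kappa\norm{p-\pb}^\alpha\B,\]
and {\em calm of order $\alpha$ at $(\pb,\xb)\in\gph S$} if this holds after intersecting the
left-hand side with a neighbourhood of $\xb$;
\item[(ii)] {\em inner calm* of order $\alpha$ at $\pb$} if, for some $\kappa>0$, every sequence
$p_j\to\pb$ in $\dom S$ admits a point $\xb$ and, along a subsequence, points $x_j\in S(p_j)$ with
$\norm{x_j-\xb}\leq\kappa\norm{p_j-\pb}^\alpha$;
\item[(iii)] {\em gap calm of order $\alpha$ at $\pb$} if
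$\gap(S(p),S(\pb))\leq\kappa\norm{p-\pb}^\alpha$ for some $\kappa>0$ and all $p\in\dom S$ near $\pb$.
\end{itemize}
\end{definition}

For $\alpha=1$, calmness at $\pb$ and property (ii) are the two conclusions of
\cite[Theorem 3.4]{Be21}. For any $\alpha$, each of them implies (iii).
This is clear for calmness. If (iii) fails, there are $p_j\to\pb$ in $\dom S$ with
$\gap(S(p_j),S(\pb))>j\norm{p_j-\pb}^\alpha$. This contradicts (ii), since the point $\xb$ in (ii)
lies in $S(\pb)$ by closedness of the graph.

\begin{example}\label{ex:sturm}
Let $C:=\{(x_0,\dots,x_k)\mv x_i^2\leq x_{i-1},\ i=1,\dots,k\}$ and $\varphi(x):=x_0$.
Then $\Psi(0)=\{0\}$, while $\Psi(p)$ contains a point with $x_k=p^{2^{-k}}$ for $p>0$.
Hence $\Psi$ is not calm at $0$ of any order above $2^{-k}$.
This defect is superficial in two ways. First, $(p,0,\dots,0)\in\Psi(p)$, so $\Psi$ is inner calm* of
order $1$ at $0$. Second, $\varphi(C)=\R_+$ has a polyhedral formulation.
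\end{example}

Our lower bound holds for the following class, which is wider than that of exact formulations
of $\Sigma$.

\begin{definition}
A {\em semidefinite model} consists of a set $C=\{x\in\R^l\mv H(x)\succeq0\}$, where $H$ is an affine
map into real symmetric matrices of any size, and an affine map $\varphi:\R^l\to\Pol$ such that
\[
\Sigma\subset\varphi(C)\subset\{p\in\Pol\mv p\geq0\text{ on }U\}
\]
for some nonempty open set $U\subset\R^n$. Its {\em certificate map} is
$\Psi(p):=\varphi^{-1}(p)\cap C$.
\end{definition}

Linear equations and second-order cone constraints can be included in $H$.
The certificates ``$(1+\norm{\zeta}^2)^rp$ is a sum of squares'' form a model for each fixed $r$.
So do the certificates of Putinar or Schm\"udgen type, truncated at any degree $\geq2d$,
on a basic closed semialgebraic set with nonempty interior.
The simplest example is the {\em Gram model}
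\[
C=\Sym^\nu_+,\qquad \varphi_G(X):=\mathbf m(\zeta)^TX\,\mathbf m(\zeta),
\]
where $\mathbf m$ lists the monomials of degree at most $d$. We denote its certificate map by $\Psi_G$.

Sturm's theorem \cite{St00}, see also \cite[Theorem 4.5.1]{DrWo17}, is used in the following form.
Let an affine space $\mathcal L$ meet $\Sym^\nu_+$, and let $\sigma\leq\nu$ be the singularity degree,
i.e., the least number of facial reduction steps for this system.
Then for every $\rho>0$ there is $\kappa>0$ such that
\begin{equation}\label{eq:sturm}
\dist(X,\mathcal L\cap\Sym^\nu_+)\leq\kappa\dist(X,\mathcal L)^{2^{-\sigma}}
\qquad\forall\,X\in\Sym^\nu_+\cap\rho\B.
\end{equation}

\begin{proposition}\label{pro:gram}
Let $\pb\in\Sigma$ and let $\sigma$ be the singularity degree of the system $\varphi_G(X)=\pb$,
$X\succeq0$. Then $\Psi_G$ is calm at $\pb$ of order $2^{-\sigma}$, and hence of order $2^{-\nu}$.
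\end{proposition}
\begin{proof}
The linear map $\varphi_G$ vanishes at no nonzero element of $\Sym^\nu_+$, so the sets $\Psi_G(p)$
are uniformly bounded for $p$ near $\pb$. The distance of $X\in\Psi_G(p)$ to
$\mathcal L:=\varphi_G^{-1}(\pb)$ is at most a constant times $\norm{p-\pb}$.
Now apply \eqref{eq:sturm}.
\end{proof}

A {\em decomposition} of a form $p$ of degree $2d$ is a finite vector $F$ of forms of degree $d$ with
$\norm{F(\zeta)}^2=p(\zeta)$ for all $\zeta$. We write $F_B$ for the vector of coefficients of a
monomial $B$ in $F$. We shall need Reznick's theorem on Newton polytopes \cite{Re78}.

\begin{lemma}[Reznick]\label{lem:newton}
If $F$ is a vector of polynomials and $F_B\neq0$, then the exponent vector of $B^2$ lies in the convex
hull of the exponent vectors of the monomials of $\norm{F}^2$.
\end{lemma}

\section{From arbitrary models to chains of forms}

\subsection{Reading off Gram matrices}

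We first show that every certificate of a suitably translated form contains a Gram matrix of that
form, which depends affinely on the certificate. The argument follows \cite{GoPaTh13,Sch18,Fa21}.

\begin{lemma}\label{lem:transfer}
For every semidefinite model there exist $\bar\zeta\in\R^n$ and affine functions $\chi_B:\R^l\to\R$,
indexed by the monomials $B$ of degree $d$, with the following property.
If $p$ is a form of degree $2d$ and $x\in\Psi(p(\cdot-\bar\zeta))$, then $p$ has a decomposition $F$
with $\norm{F_B}^2=\chi_B(x)$ for all $B$.
\end{lemma}
\begin{proof}
We may take $U$ to be an open ball. Let $\mathcal L$ be the affine hull of $C$ and let $x_0$ be a
relative interior point of $C$. For $x\in C$, the point $x_0$ is a proper convex combination of $x$
and a point of $C$. Thus $H(x)$ vanishes on $\ker H(x_0)$, and this extends to all $x\in\mathcal L$.
Let $\tilde H(x)$ be the block diagonal matrix formed by the compression of $H(x)$ to the range of
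$H(x_0)$ and by the scalar $1$. Then
$C=\{x\in\mathcal L\mv\tilde H(x)\succeq0\}$ and $\tilde H(x_0)\succ0$.

For $\zeta\in U$, the affine function $x\mapsto\varphi(x)(\zeta)$ is nonnegative on $C$.
Semidefinite duality under Slater's condition gives a square matrix $E$ such that
\begin{equation}\label{eq:factor}
\varphi(x)(\zeta)=\tr\big(E^T\tilde H(x)E\big)\qquad\forall\,x\in\mathcal L,
\end{equation}
where the scalar block absorbs the nonnegative optimal value.
The pairs $(\zeta,E)$ with $\zeta\in U$ that satisfy \eqref{eq:factor} form a semialgebraic set.
Such a set admits a semialgebraic selection $\zeta\mapsto E(\zeta)$, and a semialgebraic map on $U$ is
smooth on a dense open subset \cite{BoCoRo98}. Fix $\bar\zeta$ in this subset, denote by $E_B$ the
Taylor coefficient of $E(\bar\zeta+\cdot)$ at the monomial $B$, and put
$\chi_B(x):=\tr(E_B^T\tilde H(x)E_B)$.

Given $p$ and $x$ as in the statement, let $\Phi(\zeta):=\tilde H(x)^{1/2}E(\bar\zeta+\zeta)$,
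regarded as a vector. By \eqref{eq:factor}, $\norm{\Phi(\zeta)}^2=p(\zeta)$ near $0$.
Hence $\norm{\Phi(\zeta)}=O(\norm{\zeta}^d)$ and the Taylor terms of $\Phi$ of degree below $d$ vanish.
The term $F$ of degree $d$ satisfies $F(\zeta)=\lim_{s\downarrow0}s^{-d}\Phi(s\zeta)$,
so $\norm{F}^2=p$. Its coefficients are $F_B=\tilde H(x)^{1/2}E_B$.
\end{proof}

\subsection{Chains}

Lemma \ref{lem:transfer} gives no control over which decomposition a model produces.
It is therefore not enough to find one distant Gram matrix of a perturbed form, as in
Example \ref{ex:sturm}. We must make all of them distant. The next notion isolates what is needed.

\begin{definition}\label{def:chain}
Let $\W$ be a finite set of forms of degree $d$, let $W:=\Span\W$ and
$p_0:=\sum_{\omega\in\W}\omega^2$. Forms $A_0,\dots,A_k$ of degree $d$ are a
{\em chain of length $k$ over $\W$} if
\begin{itemize}
\item[(P1)] $A_i^2\in W\cdot\big(W+\Span\{A_{i-1},A_i,\dots,A_k\}\big)$ for $i=1,\dots,k$;
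\item[(P2)] $A_k$ is a monomial, and $F_{A_k}=0$ for every decomposition $F$ of $p_0$.
\end{itemize}
\end{definition}

\begin{proposition}\label{pro:chain}
Consider a chain of length $k$ over $\W$, and assume that some variable $\eta$ appears neither in
$\W$ nor in the chain. Then there are $\varepsilon,\kappa>0$ and forms $p_\theta\in\Sigma$ of degree
$2d$, $\theta\in(0,1]$, such that $\norm{p_\theta-p_0}\leq\kappa\,\theta^{2^k}$ and
\[
\norm{F_{A_k}}^2\geq\varepsilon\theta\quad\text{for every decomposition $F$ of $p_\theta$.}
\]
\end{proposition}
\begin{proof}
By (P1), $A_i^2=P_i+\sum_{j=i-1}^kU_{ij}A_j$ with $P_i\in W\cdot W$ and $U_{ij}\in W$.
For $\varepsilon\in(0,1]$ and $j=0,\dots,k$ put
\[
a_j:=\varepsilon\,\theta^{2^{k-j}},\qquad
V_j:=\frac1{2\sqrt{a_j}}\sum_{i=1}^{\min\{j+1,k\}}a_iU_{ij}\in W.
\]
Multiplying the $i$-th relation by $a_i$, summing and completing squares, we obtain
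\begin{equation}\label{eq:squares}
p_0+a_0A_0^2=\sum_{j=0}^k\big(\sqrt{a_j}A_j-V_j\big)^2
+\Big[p_0-\sum_{j=0}^kV_j^2-\sum_{i=1}^ka_iP_i\Big].
\end{equation}
We have $a_i\leq\varepsilon$, and $a_i^2/a_j\leq\varepsilon$ whenever $i\leq j+1$.
The bracket is thus a quadratic form in the elements of $\W$ whose matrix is $I+O(\varepsilon)$,
uniformly in $\theta$. Fix $\varepsilon$ so small that this matrix is positive semidefinite
for all $\theta\in(0,1]$.

Let $f:=\sqrt{a_k}A_k-V_k$. Its coefficients are bounded uniformly in $\theta$.
By (P2), applied to the decomposition $(\omega)_{\omega\in\W}$, the monomial $A_k$ does not appear in
any element of $W$. Its coefficient in $f$ is therefore $\sqrt{\varepsilon\theta}$.

We now force the square $f^2$ into every decomposition. Choose a variable $\xi\neq\eta$, let
$\tau:=\theta^{2^k}$ and define
\[
p_\theta:=p_0+a_0A_0^2-f^2+\big(f+\tau\eta\,\xi^{d-1}\big)^2 .
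\]
This is a sum of squares by \eqref{eq:squares}, and $\norm{p_\theta-p_0}=O(\tau)$.
Let $F$ be a decomposition of $p_\theta$. By Lemma \ref{lem:newton}, $F=F'+\eta F''$ with $F',F''$
independent of $\eta$. Comparing the powers of $\eta$ gives
\[
\norm{F''}^2=\tau^2\xi^{2d-2},\qquad \skalp{F',F''}=\tau\xi^{d-1}f.
\]
By the first equation and Lemma \ref{lem:newton}, $F''=\tau\xi^{d-1}e$ for a constant unit vector $e$.
The second one then reads $\skalp{F',e}=f$. Consequently
$\norm{F_{A_k}}\geq\skalp{F_{A_k},e}=\sqrt{\varepsilon\theta}$.
\end{proof}

\section{A chain through almost all monomials}

Let us explain the idea for $d=2$. Suppose that $W$ contains $x^2$, $xt$ and the binomials
$y_j^2-ty_{j+1}$ for $1\leq j<m$. The identities
\[
(xy_j)^2=x^2\cdot(y_j^2-ty_{j+1})+xt\cdot xy_{j+1}
\]
give (P1) for the ``row'' $xy_m,\dots,xy_1$. Property (P2) can be obtained by examining $p_0$ near the
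curve $x=0$, $t=1$, $y_j=s^{2^{j-1}}$. The same binomials serve many variables $x$, so a small space $W$
supports many rows.

Two difficulties remain. The rows have to be connected in series by means of only a few new variables.
Moreover, to reach almost all monomials, most variables must act as $x$ in some rows and as $y_j$ in
others, and so $x^2$ itself cannot be put into $W$.

\subsection{The construction}

Fix integers $d\geq2$, $m\geq4$ and $L\geq d+1$. For $h=1,\dots,L$, the {\em group} $h$ consists of the
{\em main variables} $y_{h,1},\dots,y_{h,m}$ and one more variable $t_h$.
A {\em prefix} is a product $M$ of $d-2$ main variables from distinct groups, so $M=1$ if $d=2$.
We write $M<h$ if all these groups are smaller than $h$.

A {\em row} is a pair $(R,h)$ with
\[
R=My_{\gamma,i},\qquad M<\gamma,\qquad \gamma+2\leq h\leq L,\qquad 1\leq i\leq m-1.
\]
The monomial $R$ determines $M$, $\gamma$ and its {\em index} $i$. We put
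\[
R^+:=My_{\gamma,i+1},\qquad R^t:=Mt_\gamma .
\]
The number of rows is
\begin{equation}\label{eq:rows}
r=(m-1)\,m^{d-2}\binom{L-1}{d}.
\end{equation}
Order the rows by increasing $h$, then by increasing index, and break the remaining ties arbitrarily.
Two consecutive rows form a {\em link} $(R,h)\to(R',h')$ of {\em type} $(h,h')$, and we call the
monomials $R,R'$ its {\em ends}. Either $h'=h$, or $h'=h+1$. In the latter case the link is the only
one of its type, and its ends have indices $m-1$ and $1$. In both cases $R\neq R'$.

\begin{lemma}\label{lem:colour}
The links can be coloured with fewer than $4^dL$ colours so that
\begin{itemize}
\item[(C1)] links of the same colour have the same type;
\item[(C2)] if a link has ends $R,R'$, then no end of another link of the same colour divides $RR'$.
\end{itemize}
\end{lemma}
\begin{proof}
Use disjoint sets of colours for different types. Among the links of type $(h,h)$, draw an arc from a
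link with ends $R,R'$ to every other link having an end that divides $RR'$.
There are at most $\binom{2d-2}{d-1}$ divisors of degree $d-1$, and each is an end of at most two of
these links. Hence all out-degrees are at most $2\binom{2d-2}{d-1}\leq4^{d-1}$.
Every subgraph then has a vertex with at most $2\cdot4^{d-1}$ neighbours, and greedy colouring needs at
most $2\cdot4^{d-1}+1$ colours. One more colour is used for the type $(h,h+1)$,
and $2\cdot4^{d-1}+2<4^d$.
\end{proof}

For each colour $c$ we introduce four {\em link variables} $u_c,v_c,w_c,z_c$.
If the links of colour $c$ have type $(h,h')$, we say that $c$ {\em leaves} $h$ and {\em enters} $h'$.
Let $\Q_h$ consist of the binomials
\begin{equation}\label{eq:binomials}
y_{h,j}^2-t_hy_{h,j+1}\ \ (1\leq j<m),\qquad
v_cw_c-t_hy_{h,1}\ \ (c\text{ leaves }h),\qquad
y_{h,m}^2-w_cz_c\ \ (c\text{ enters }h),
\end{equation}
and let $\Y_h$ be the set of variables appearing in them. For $h\neq h'$, the sets $\Y_h$ and
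$\Y_{h'}$ can share only a variable $w_c$, and only if $|h-h'|=1$.

The set $\W$ consists of the following forms of degree $d$:
\begin{itemize}
\item[(a)] $Mq$, for all $h$, all $q\in\Q_h$ and all prefixes $M<h$;
\item[(b)] for each link $(R,h)\to(R',h')$, with $c$ denoting its colour,
\[Rv_c+Rw_c,\qquad Ru_c+R'w_c,\qquad R'u_c,\qquad R'z_c;\]
\item[(c)] for each row $(R,h)$, the monomial $Rt_h$, the monomials $R^ta$ with $a\in\Y_h$,
those monomials $R^+w_c$ with $w_c\in\Y_h$ that do not appear in any form from (b), and,
if $R$ has index $m-1$, the monomials $R^+y_{h,1},\dots,R^+y_{h,m}$.
\end{itemize}
To define $A_0,\dots,A_k$, go through the rows and the links between them in their order.
A row $(R,h)$ contributes
\[
Ry_{h,m},\ Ry_{h,m-1},\ \dots,\ Ry_{h,1},
\]
and a link $(R,h)\to(R',h')$ of colour $c$ contributes
\[
Rv_c-Rw_c,\quad Ru_c-R'w_c,
\]
in the order shown. Thus $k=rm+2(r-1)-1\geq rm$, and the number of variables used is less than
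$L(m+1+4^{d+1})$.

\subsection{Verification of the chain properties}

\begin{lemma}\label{lem:P1}
The forms $A_0,\dots,A_k$ satisfy {\rm(P1)}.
\end{lemma}
\begin{proof}
Fix a row $(R,h)$ with $R=My_{\gamma,i}$. Let $V$ be the span of $\W$ and of all the forms $A_j$ that
come after $Ry_{h,1}$. Let $q\in\Q_h$ be either a binomial of the first kind in \eqref{eq:binomials},
or one that belongs to the colour of a link adjacent to this row. We claim that
\begin{equation}\label{eq:Rq}
R^2q\in W\cdot V .
\end{equation}
Indeed,
\[
R^2q=M(y_{\gamma,i}^2-t_\gamma y_{\gamma,i+1})\cdot Mq+R^tR^+q,
\]
and the first term lies in $W\cdot W$ by (a). Each monomial of $q$ can be written as $ab$,
where $a\in\Y_h$ and $b$ is either some $y_{h,j}$ or the variable $w_c$ of an adjacent link.
Since $R^ta\in\W$, it suffices to show that $R^+b\in V$.

If $b=y_{h,j}$, then $R^+b$ belongs to $\W$ when $i=m-1$, and otherwise it is contributed by the later
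row $(R^+,h)$. If $b=w_c$, then $R^+b\in\W$ unless $R^+$ is an end of a link of colour $c$.
In that case $R^+w_c$ is a linear combination of an element of $\W$ and a form contributed by that link.
The link must have type $(h,h)$. Otherwise it would be the only link of colour $c$, so its ends would be
$R$ and $R^+$, whereas their indices $i,i+1$ cannot be $1,m-1$ for $m\geq4$.
The link is therefore adjacent to the later row $(R^+,h)$, and its forms come after $Ry_{h,1}$.
This proves \eqref{eq:Rq}.

For a row $(R,h)$ and $j<m$, and for a link $(R,h)\to(R',h')$ of colour $c$, we have
\begin{align*}
(Ry_{h,j})^2&=R^2(y_{h,j}^2-t_hy_{h,j+1})+Rt_h\cdot Ry_{h,j+1},\\
(Rv_c-Rw_c)^2&=(Rv_c+Rw_c)^2-4R^2(v_cw_c-t_hy_{h,1})-4\,Rt_h\cdot Ry_{h,1},\\
(Ru_c-R'w_c)^2&=(Ru_c+R'w_c)^2-4\,R'u_c\cdot Rw_c,\\
(R'y_{h',m})^2&=R'^2(y_{h',m}^2-w_cz_c)+R'z_c\cdot R'w_c .
\end{align*}
The left-hand sides run through $A_1^2,\dots,A_k^2$. In the last product of each line, the first factor
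belongs to $\W$, and the second one lies in the span of $\W$ and the immediate predecessor of the form
being squared. The other terms are squares of elements of $\W$ or are covered by \eqref{eq:Rq}.
\end{proof}

To prove (P2), fix a decomposition $F$ of $p_0=\sum_{\omega\in\W}\omega^2$.
We compare it with $\bar F:=(\omega)_{\omega\in\W}$ by means of
\[
\Delta(B,B'):=\skalp{F_B,F_{B'}}-\skalp{\bar F_B,\bar F_{B'}},
\]
where $B,B'$ are monomials of degree $d$. Since $\norm{F}^2=\norm{\bar F}^2$,
\begin{equation}\label{eq:coeff}
\sum_{BB'=\mu}\Delta(B,B')=0\qquad\text{for every monomial $\mu$ of degree $2d$.}
\end{equation}
We say that $B$ {\em occurs} if $\bar F_B\neq0$. The monomials $Ry_{h,j}$ contributed by the rows do not
occur. Indeed, the only squarefree products of main variables that occur are those listed at the end
of (c), and there the variable from the second highest group is $y_{\gamma,m}$.

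\begin{lemma}\label{lem:link}
Let $B,B'$ be monomials of degree $d$, each containing a link variable.
\begin{itemize}
\item[(i)] If $B$ does not occur, then $F_B=0$, and hence $\Delta(B,\cdot)=0$.
\item[(ii)] If $\bar F_B=\bar F_{B'}\neq0$ and $\Delta(B,B')=0$, then
$\Delta(B,\cdot)=\Delta(B',\cdot)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $a$ be a link variable in $B$. By inspection of (a)--(c), every occurring monomial that contains $a$
is squarefree.

Suppose $F_B\neq0$. By Lemma \ref{lem:newton}, the exponent vector of $B$ is a convex combination of
those of occurring monomials. Their degree in $a$ is at most one, so only monomials containing $a$ have
positive weight. An integer point in the convex hull of a set of $0/1$ vectors belongs to that set.
Hence $B$ occurs, which proves (i).

For (ii), apply \eqref{eq:coeff} with $\mu=B^2$. By (i), a term $\Delta(B_1,B_2)$ can be nonzero only if
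neither factor contains $a^2$. Then both contain $a$, so both occur and are squarefree, which forces
$B_1=B_2=B$. Thus $\Delta(B,B)=0$, and likewise $\Delta(B',B')=0$. It follows that
$\norm{F_B-F_{B'}}^2=\norm{\bar F_B-\bar F_{B'}}^2=0$.
\end{proof}

The next lemma uses real zeros of $p_0$ to separate one row from all the others.

\begin{lemma}\label{lem:row}
For every row $(R,h)$, writing $t=t_h$ and $y_j=y_{h,j}$, we have
\begin{align}
\Delta(Ry_m,Ry_m)+2\sum_{c\text{ enters }h}\Delta(Rw_c,Rz_c)&=0,\label{eq:R1}\\
\Delta(Ry_j,Ry_j)+2\Delta(Rt,Ry_{j+1})&=0\qquad(1\leq j<m),\label{eq:R2}\\
\Delta(Rt,Ry_1)+\sum_{c\text{ leaves }h}\Delta(Rv_c,Rw_c)&=0.\label{eq:R3}
\end{align}
\end{lemma}
\begin{proof}
Let $R=My_{\gamma,i}$. Choose $s\in\R$ and nonzero values of the variables $w_c\in\Y_h$, and give the
other variables of $\Y_h$ the values
\begin{equation}\label{eq:curve}
t=1,\qquad y_j=s^{2^{j-1}},\qquad v_c=s/w_c,\qquad z_c=s^{2^m}/w_c .
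\end{equation}
Leave the $d-1$ variables of $R$ free and set all remaining variables to zero.
We claim that this substitution turns every element of $\W$ into a multiple of $R$.

Consider $M'q$ from (a), with $q\in\Q_{h'}$ and $M'<h'$. If $h'=h$, then $q$ becomes zero by
\eqref{eq:curve}. If $h'\neq h$, every monomial of $q$ other than a square $y_{h',j}^2$ contains a
variable $t_{h'}$, $v_c$ or $z_c$ outside $\Y_h$, and so becomes zero. Thus $M'q$ can survive only if
$h'$ is the group of a variable of $R$ and $M'$ consists of $d-2$ variables of $R$ from lower groups.
Then $h'=\gamma$ and $M'=M$, and the result is $My_{\gamma,i}^2$.

A monomial from (b) or (c) either contains some $u_c$, and so becomes zero, or equals $Ta$, where
$a\in\Y_{h'}$ for some $h'$ and $T$ is a product of $d-1$ variables from distinct groups not exceeding
$h'-2$. If $a$ survives, then $h'\leq h+1$, so the groups of $T$ lie below $h$.
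The only surviving variables in these groups are those of $R$. Hence $T=R$ if $Ta$ survives,
and the claim follows.

After the substitution, $\bar F$ vanishes whenever a variable of $R$ does. So does $F$, because
$\norm{F}=\norm{\bar F}$ pointwise. Both vectors are therefore divisible by the squarefree monomial $R$.
Divide by $R$ and let the variables of $R$ tend to zero. This gives
\[
\Big\|\sum_{a\in\Y_h}F_{Ra}\,a\Big\|^2=\Big\|\sum_{a\in\Y_h}\bar F_{Ra}\,a\Big\|^2,
\qquad\text{i.e.,}\qquad \sum_{a,b\in\Y_h}\Delta(Ra,Rb)\,ab=0,
\]
as an identity of Laurent polynomials in $s$ and the $w_c$. The products $ab$ that are independent of
all $w_c$ are $t^2$, $ty_j$, $y_jy_{j'}$, $v_cw_c$ and $w_cz_c$. A sum of two distinct powers of $2$ is
not a power of $2$. Hence the coefficients of $s^{2^m}$, $s^{2^j}$ and $s$ give
\eqref{eq:R1}, \eqref{eq:R2} and \eqref{eq:R3}, respectively.
\end{proof}

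\begin{lemma}\label{lem:P2}
We have $F_{Ry_{h,j}}=0$ for all rows $(R,h)$ and all $j$. In particular, {\rm(P2)} holds.
\end{lemma}
\begin{proof}
Let $(R,h)$ be a row. If $c$ enters $h$, then by (C1) the monomial $Rz_c$ occurs only when $c$ is the
colour of the link arriving at $(R,h)$. If $c$ leaves $h$, then $Rv_c$ occurs only when $c$ is the colour
of the link departing from $(R,h)$. By Lemma \ref{lem:link}(i), all other terms of the sums in
\eqref{eq:R1} and \eqref{eq:R3} vanish. Recall also that $\bar F_{Ry_{h,j}}=0$.

For the first row, \eqref{eq:R1} thus gives $F_{Ry_{h,m}}=0$. For any row, $F_{Ry_{h,m}}=0$ implies
\[
F_{Ry_{h,m-1}}=\dots=F_{Ry_{h,1}}=0
\]
by \eqref{eq:R2}. It remains to show, for a link $(R,h)\to(R',h')$, that $F_{Ry_{h,1}}=0$ implies
$F_{R'y_{h',m}}=0$. Let $c$ be the colour of the link and write $u,v,w,z$ for its variables.

By (C2), the ends of the links of colour $c$ are pairwise distinct. Inspection of (a)--(c) then shows
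that $R'v$ and $Rz$ do not occur, and that each of $Rv,Rw,Ru,R'w$ appears in exactly one element of $\W$.
In particular,
\begin{equation}\label{eq:pairs}
\bar F_{Rv}=\bar F_{Rw}\neq0,\qquad \bar F_{Ru}=\bar F_{R'w}\neq0.
\end{equation}
Apply \eqref{eq:coeff} with $\mu=RR'ua$, where $a\in\{v,w,z\}$. In a nonzero term, the factor containing
$u$ must occur. It is therefore $Tu$, where $T$ is an end of a link of colour $c$ and divides $RR'$.
By (C2), $T\in\{R,R'\}$. So $\Delta(Ru,R'a)+\Delta(Ra,R'u)=0$. For the three choices of $a$ this reads
\begin{equation}\label{eq:rect}
\Delta(Rv,R'u)=0,\qquad \Delta(Ru,R'w)=-\Delta(Rw,R'u),\qquad \Delta(Ru,R'z)=0.
\end{equation}

Now let $F_{Ry_{h,1}}=0$. Then \eqref{eq:R3} gives $\Delta(Rv,Rw)=0$.
By \eqref{eq:pairs}, Lemma \ref{lem:link}(ii) and \eqref{eq:rect},
\[
\Delta(Ru,R'w)=-\Delta(Rw,R'u)=-\Delta(Rv,R'u)=0 .
\]
A second application of Lemma \ref{lem:link}(ii) yields $\Delta(R'w,R'z)=\Delta(Ru,R'z)=0$.
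Finally, \eqref{eq:R1} for the row $(R',h')$ gives $\norm{F_{R'y_{h',m}}}^2=0$.
\end{proof}

\subsection{The best order}

\begin{theorem}[Lower bound for all semidefinite models]\label{the:main}
Let $d\geq2$, $m\geq4$, $L\geq d+1$ and $n\geq L(m+1+4^{d+1})$ be integers, and put
\[
K:=(m-1)\,m^{d-1}\binom{L-1}{d}.
\]
For every semidefinite model there exist $\pb\in\Sigma$, $\delta>0$ and a sequence $p^j\to\pb$ in
$\Sigma\setminus\{\pb\}$ such that
\begin{equation}\label{eq:gap}
\gap\big(\Psi(p^j),\Psi(\pb)\big)\geq\delta\,\norm{p^j-\pb}^{2^{-K}}\qquad\forall\,j.
\end{equation}
Moreover, for every $\alpha\in(2^{-K},1]$,
\begin{itemize}
\item[(i)] $\Psi$ is neither gap calm, nor calm, nor inner calm* of order $\alpha$ at $\pb$;
\item[(ii)] if $\Psi$ is inner semicompact at $\pb$ with respect to its domain, then it is not calm of
order $\alpha$ at $(\pb,\xb)$ for any $\xb\in\Psi(\pb)$.
\end{itemize}
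\end{theorem}

Inner semicompactness in (ii) means that every sequence in $\dom\Psi$ converging to $\pb$ admits
convergent certificates along a subsequence.

\begin{proof}
By Lemmas \ref{lem:P1} and \ref{lem:P2} and by \eqref{eq:rows}, we have a chain of length $k\geq rm=K$
that uses fewer than $n$ variables. Take $\varepsilon$ and $p_\theta$ from Proposition \ref{pro:chain},
take $\bar\zeta$ and $\chi:=\chi_{A_k}$ from Lemma \ref{lem:transfer}, and put
\[
\pb:=p_0(\cdot-\bar\zeta),\qquad p^j:=p_{1/j}(\cdot-\bar\zeta).
\]
Translation of the argument is a linear automorphism of $\Pol$ that preserves $\Sigma$.
Hence, for some $\kappa>0$,
\begin{equation}\label{eq:chi}
\norm{p^j-\pb}\leq\kappa j^{-2^K},\qquad \chi=0\ \text{ on }\Psi(\pb),\qquad
\chi\geq\varepsilon/j\ \text{ on }\Psi(p^j).
\end{equation}
These sets are nonempty, so $p^j\neq\pb$. Since $\chi$ is Lipschitz continuous, \eqref{eq:gap} follows,
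and it implies (i).

Under the assumption of (ii), there are bounded $x^j\in\Psi(p^j)$ along a subsequence.
Let $\xb\in\Psi(\pb)$ and a neighbourhood of $\xb$ be given. For a fixed small $\rho>0$, the points
$\tilde x^j:=\xb+\rho(x^j-\xb)$ lie in this neighbourhood. By convexity,
$\tilde x^j\in\Psi(\pb+\rho(p^j-\pb))$, and $\chi(\tilde x^j)\geq\rho\varepsilon/j$.
So $\dist(\tilde x^j,\Psi(\pb))$ is at least a positive constant times $1/j$.
By \eqref{eq:chi}, this excludes calmness of order $\alpha$ at $(\pb,\xb)$.
\end{proof}

\begin{theorem}[Asymptotics of the best order]\label{the:sharp}
Fix $d\geq2$. Let $\alpha(n,d)$ be the supremum of all $\alpha\in(0,1]$ for which the certificate map of
some semidefinite model is calm of order $\alpha$ at every point of $\Sigma$.
There is $C_d>0$ such that, for all sufficiently large $n$,
\[
\Big(1-\frac{C_d}{\sqrt n}\Big)\binom{n+d}{d}\ \leq\ \log_2\frac1{\alpha(n,d)}\ \leq\ \binom{n+d}{d}.
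\]
The same bounds hold with gap calmness in place of calmness, and also if only models with
$\varphi(C)=\Sigma$ are admitted.
\end{theorem}
\begin{proof}
The right inequality is Proposition \ref{pro:gram}. For the left one, apply Theorem \ref{the:main} with
\begin{equation}\label{eq:choice}
m:=\lfloor\sqrt n\rfloor,\qquad L:=\big\lfloor n/(m+1+4^{d+1})\big\rfloor.
\end{equation}
With constants depending only on $d$, we have $m(L-d)=n-O(\sqrt n)$, and therefore
\[
K\geq\Big(1-\frac1m\Big)\frac{\big(m(L-d)\big)^d}{d!}=\big(1-O(n^{-1/2})\big)\frac{n^d}{d!}.
\]
It remains to note that $\nu=(1+O(1/n))\,n^d/d!$.
\end{proof}

Combining Theorem \ref{the:main} with the first assertion of Proposition \ref{pro:gram} also gives the
worst case of facial reduction for Gram systems.

\begin{corollary}
For fixed $d\geq2$ and $n\to\infty$, the largest singularity degree of a system $\varphi_G(X)=p$,
$X\in\Sym^\nu_+$, with $p\in\Sigma$, is $(1-O(n^{-1/2}))\,\nu$.
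\end{corollary}

\begin{remark}
The assumption $d\geq2$ is necessary. For $d=1$ the map $\varphi_G$ is a linear isomorphism, so $\Psi_G$
is single-valued and Lipschitz continuous on $\Sigma$. Note also that the polynomials in Theorem
\ref{the:main} depend on the model only through the translation $\bar\zeta$.
\end{remark}

\section{Application: Multiplier mappings of semidefinite constraints}

Consider the cone
\[
\Gamma:=\Sigma^\circ=\{x\in\Pol\mv -\varphi_G^T(x)\in\Sym^\nu_+\}.
\]
Up to sign, this is the spectrahedron of pseudo-moment sequences, and $\varphi_G^T(x)$ is the moment
matrix of $x$. We allow any other description of $\Gamma$ near the origin of the form
\begin{equation}\label{eq:descr}
g(x)\in D:=\Sym^s_+\times D_0,
\end{equation}
where $s$ is arbitrary, $D_0$ is convex polyhedral and $g$ is twice continuously differentiable.
The associated multiplier mapping is
\[
\Lambda(x,x^*):=\{\lambda\in N_D(g(x))\mv\nabla g(x)^T\lambda=x^*\}.
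\]
If $g(\cdot)-D$ is metrically subregular at $(0,0)$, then \cite[Theorem 3.9(i)]{Be21} and its proof
give two facts. First, $N_\Gamma(0)=\nabla g(0)^TN_D(g(0))$. Second, $\Lambda$ is inner semicompact with
respect to its domain at $(0,x^*)$ for every $x^*\in N_\Gamma(0)$.
Calmness conditions on multiplier mappings are a common substitute for polyhedrality in second-order
analysis, see \cite{GfMo19,MoSa19}. The next theorem limits what a change of description can achieve.

\begin{theorem}\label{the:mult}
Let $n,d,K$ be as in Theorem \ref{the:main}.
\begin{itemize}
\item[(i)] Suppose that \eqref{eq:descr} describes $\Gamma$ near $0$ and that $g(\cdot)-D$ is metrically
subregular at $(0,0)$. Then there is $x^*\in N_\Gamma(0)$ such that, for every $\alpha\in(2^{-K},1]$,
the mapping $\Lambda$ is not inner calm* of order $\alpha$ at $(0,x^*)$, and it is not calm of order
$\alpha$ at $((0,x^*),\lambda)$ for any $\lambda\in\Lambda(0,x^*)$.
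Both properties fail already for $\Lambda(0,\cdot)$.
\item[(ii)] For $g=-\varphi_G^T$ and $D=\Sym^\nu_+$, the mapping $\Lambda$ is calm of order $2^{-\nu}$ at
$(0,x^*)$ for every $x^*\in N_\Gamma(0)$.
\end{itemize}
For fixed $d$ and $n\to\infty$, one can take $K=(1-O(n^{-1/2}))\,\nu$.
\end{theorem}
\begin{proof}
The set $C:=N_D(g(0))$ is the product of a face of $-\Sym^s_+$ and a polyhedral cone, so it is a
spectrahedron. With $\varphi:=\nabla g(0)^T$ we have
$\varphi(C)=N_\Gamma(0)=\Sigma^{\circ\circ}=\Sigma$.
Thus $\Lambda(0,\cdot)$ is the certificate map of a semidefinite model, and it is inner semicompact with
respect to its domain at every point of $\Sigma$. Theorem \ref{the:main} gives (i) for
$\Lambda(0,\cdot)$ with $x^*:=\pb$. Both properties pass from $\Lambda$ to $\Lambda(0,\cdot)$,
so they fail for $\Lambda$ too.

In the setting of (ii), $N_D(g(x))\subset-\Sym^\nu_+=N_D(0)$ for all $x$. Hence
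$\Lambda(x,p)\subset\Lambda(0,p)=-\Psi_G(p)$, and Proposition \ref{pro:gram} applies.
The last statement follows from the choice \eqref{eq:choice}.
\end{proof}

\section*{Final Remarks}

For sums of squares of fixed degree at least four, the best order of calmness over all semidefinite
formulations is $2^{-(1-o(1))\nu}$, and the Gram model achieves it on this scale.
The same bound restricts inner calmness*. We do not claim that it is attained for that property,
and our results make no assertion about the fuzzy version from \cite{Be21}.

Two questions remain open. Our construction needs $n$ to be large compared with $d$, so it does not
determine $\alpha(n,d)$ for fixed $n$ and growing $d$. It would also be interesting to know the true size
of the difference $\nu-\log_2(1/\alpha(n,d))$, for which we obtain the bound $O(n^{d-1/2})$ when $d$
is fixed.

\end{document}
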